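# Stabilization of Functional Patterns in Directed Positive Oscillator Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Many oscillator networks must hold prescribed phase relations using attractive couplings only. We ask which phase-locked patterns of the Kuramoto model can be made linearly stable by nonnegative weights that need not be symmetric. Two obstructions are elementary. A pattern cannot consist of two opposed camps, and identical oscillators cannot lock within a half circle unless they are synchronized. We prove that, in large networks with all links available, these are the only obstructions up to an arbitrarily small margin. For every $\varepsilon>0$, each pattern with sufficiently many oscillators that is farther than $\varepsilon$ from both classes can be stabilized, whatever the natural frequencies. We also treat strongly connected networks of sites with at least three oscillators per site. There, stabilizability is decided by the signs of the links and cycles, provided that the frequencies are tunable or two nondegeneracy conditions hold. As an example, five identical oscillators can lock stably in three mutually anticorrelated groups, which no undirected positive network allows.

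## Introduction

The function of an oscillator network often depends on the phase relations among its units, while physical constraints fix the signs of its couplings. Excitatory synapses, for instance, are positive but need not be reciprocal. We consider $n$ oscillators with dynamics

$$\dot\theta_i=\omega_i+\sum_{j\ne i}A_{ij}\sin(\theta_j-\theta_i),\qquad A_{ij}\ge 0,\tag{1}$$

and say that $i$ *listens to* $j$ if $A_{ij}>0$. Following Menara, Baggio, Bassett and Pasqualetti [1], the *functional pattern* of a phase-locked configuration $\theta$ is the matrix of correlations $\rho_{ij}=\cos(\theta_j-\theta_i)$. It determines $\theta$ up to rotation and reflection, and we also call $\theta$ itself a pattern.

Ref. [1] designs positive weights that realize a pattern and extends the design to directed networks. For undirected networks it shows that a pattern is unstable if the cosine-scaled network is structurally balanced, that is, if its negative links are exactly those joining two camps. Stability is otherwise promoted by a heuristic, and a general condition is left open. Here we ask whether this instability criterion has a converse. If a pattern does not split into two camps, does some positive network stabilize it?

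For undirected networks the answer is no. Stability requires the positively correlated pairs to connect all oscillators [2, 3], which excludes three mutually anticorrelated groups of any size. We show that direction removes such obstacles once there are enough oscillators.

Earlier results on directed networks start from a given network. Perhaps the closest is Ref. [4], which bounds the negative weight that can be added between two nodes of a stable signed digraph. Locked states have also been analyzed on oriented rings and other special graphs [5, 6], and recently on asymmetric networks with circulant or equitable structure [7, 8]. Here the pattern is given and the network is unknown. The same nonnegative weights must both lock the prescribed frequencies and stabilize the Jacobian. We know of no earlier characterization for this problem.

## Analytical results

### Obstructions to stability

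For a pattern $\theta$ and weights $A$, let

$$h_i=\sum_{j\neq i}A_{ij}e^{\mathrm i(\theta_j-\theta_i)},\qquad (Jv)_i=\sum_{j\ne i}A_{ij}\rho_{ij}(v_j-v_i).\tag{2}$$

We call $\operatorname{Im}h_i$ the *force* on oscillator $i$. The pattern is locked if $\omega_i+\operatorname{Im}h_i$ equals a common frequency $\Omega$. A network is *neutral* if all forces vanish.

The Jacobian $J$ has zero row sums, and $J_{ii}=-\operatorname{Re}h_i$. We call it *stable* if zero is an algebraically simple eigenvalue and all other eigenvalues have negative real part. A pattern is *stabilizable for $\omega$* if some $A\ge0$ locks it with a stable Jacobian. All links are available unless stated otherwise.

A pattern is

- *polarized* if there is a nonconstant $\sigma\in\{\pm1\}^n$ with $\sigma_i\sigma_j\rho_{ij}\ge0$ for all $i,j$;
- *spread* if its phases are not contained in a closed half circle.

Both properties depend only on the set of phases. Polarization is the structural balance of Ref. [1], applied to all pairs and allowing zero correlations. The synchronized pattern is stabilizable exactly when $\omega$ is constant. The next statement settles the other elementary cases.

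**Theorem 1.** *A polarized pattern is not stabilizable for any $\omega$. Suppose instead that $\theta$ is neither polarized nor synchronized and that its phases lie in $[0,\pi]$. Let $\mathcal F$ and $\mathcal L$ be the sets of oscillators with the smallest and the largest phase. Then $\theta$ is stabilizable for $\omega$ if and only if $\max_{\mathcal F}\omega_i\le\min_{\mathcal L}\omega_i$ and $\omega$ is not constant on $\mathcal F\cup\mathcal L$.*

Thus, a nonsynchronized stable pattern of identical oscillators must be spread and not polarized.

### Stabilizable patterns in large networks

These two conditions do not suffice in small networks. Three oscillators at $0,2\pi/3,4\pi/3$ satisfy both, yet $\operatorname{tr}J\ge0$ for all $A\geq0$. The failure disappears when any one phase is shared by enough oscillators.

**Theorem 2.** *Let $\theta$ be spread and not polarized, and let $\psi$ be one of its phases. There is an $m$ such that every pattern containing $\theta$ and at least $m$ further oscillators at phase $\psi$ has a stable neutral network and is stabilizable for every $\omega$.*

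The additional oscillators act as a feedback controller for the others. Since they can only attract one another, the controller must be a positive system. The main step of the proof, Lemma 4, shows that such a controller exists.

Every large pattern contains many nearly equal phases, so no repetition needs to be assumed. We say that $\theta$ has *margin* $\varepsilon$ if every pattern obtained by moving each phase by at most $\varepsilon$ is spread and not polarized.

**Theorem 3.** *For every $\varepsilon>0$ there is an $n_0(\varepsilon)$ such that every pattern of $n\ge n_0(\varepsilon)$ oscillators with margin $\varepsilon$ is stabilizable for every $\omega\in\mathbb R^n$.*

### Constrained topologies

Consider now $N\ge2$ *sites*, where site $a$ hosts at least three oscillators with target phase $\varphi_a$. Oscillators at the same site may be connected freely. Links between sites must belong to a given digraph $\mathcal G$. Let $\mathcal G_\rho$ consist of the links of $\mathcal G$ with $\rho_{ab}=\cos(\varphi_b-\varphi_a)\ne0$, each carrying the sign of $\rho_{ab}$. For prescribed frequencies we use two conditions:

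- (i.a) every site $a$ may listen to a site $b$ with $\sin(\varphi_b-\varphi_a)>0$ and to one with $\sin(\varphi_b-\varphi_a)<0$;
- (i.b) some neutral network on $\mathcal G$, with one oscillator per site and weights of arbitrary sign, has a Jacobian of rank $N-1$.

**Theorem 4.** *Let $\mathcal G_\rho$ be strongly connected, with at least three oscillators per site. The pattern is stabilizable for some $\omega$ if and only if $\mathcal G_\rho$ has no negative link or has a directed cycle with an odd number of negative links. In that case, if (i.a) and (i.b) hold, it is stabilizable for every $\omega$.*

When all links are available, this gives an explicit counterpart of Theorem 2.

**Corollary 5.** *Suppose that the phases shared by at least three oscillators form a pattern that is spread and not polarized. Then the whole pattern is stabilizable for every $\omega$.*

## Applications to networks of identical oscillators

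### Three anticorrelated groups

Take $\theta=(0,\frac{2\pi}3,\frac{2\pi}3,\frac{4\pi}3,\frac{4\pi}3)$ and

$$A=\begin{bmatrix}0&0&2&0&2\\2&0&0&2&0\\240&270&0&240&0\\240&240&0&0&270\\0&0&0&0&0\end{bmatrix}.$$

This network is neutral, and

$$\det(sI-J)=s\,(s^4+56s^3+424s^2+4050s+13500).$$

Since $56\cdot424\cdot4050>4050^2+56^2\cdot13500$, the Routh–Hurwitz test shows that $J$ is stable. Any two oscillators in different groups have correlation $-1/2$, so the connectivity condition of Refs. [2, 3] fails.

### Patterns close to a half circle

For $\pi<L<3\pi/2$, the phases $0,L/3,2L/3,L$ are spread. They are not polarized, because consecutive phases are positively correlated. By Corollary 5, twelve identical oscillators can hold them stably. A nonsynchronized stable pattern can therefore occupy an arc arbitrarily close to a half circle, which is the limit allowed by Theorem 1.

### A parity rule for rings

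On an undirected positive cycle, a stable pattern has at most one phase difference above $\pi/2$, and Ref. [1] derives the limiting value $1.789776\ldots$ for that difference. Consider instead a ring of $N\geq3$ sites, each with at least three identical oscillators that may listen to both neighboring sites. Suppose that the differences $x_a=\varphi_{a+1}-\varphi_a$, taken modulo $2\pi$, lie in $(0,\pi)\setminus\{\pi/2\}$.

*The pattern is stabilizable if and only if $\sum_a\tan x_a\ne0$ and the number of differences above $\pi/2$ is zero or odd.*

Indeed, (i.a) holds, and the neutral Jacobian row at site $a$ is proportional to

$$\cot x_a\,(v_{a+1}-v_a)-\cot x_{a-1}\,(v_a-v_{a-1}).$$

These expressions all vanish exactly when $v_{a+1}-v_a=\kappa\tan x_a$ for a constant $\kappa$. If $\sum\tan x_a\ne0$, then $\kappa=0$, so (i.b) holds and Theorem 4 applies.

If the sum vanishes, take $v$ constant on each site, with $\kappa=1$. For any weights, $Jv$ is the vector of forces, which is a multiple of $\mathbf 1$ when identical oscillators are locked. Hence $J^2v=0$, and zero is not simple.

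## Contribution and future directions

We have obtained converses to the structural balance criterion of Ref. [1] for directed positive networks. With all links available, the converse holds for large patterns with a margin, and the natural frequencies need no tuning. On a constrained topology, three oscillators per site suffice under the hypotheses of Theorem 4.

The results concern linear stability. The constructed weights may span many orders of magnitude, and we do not estimate basins of attraction. The threshold $n_0(\varepsilon)$ comes from compactness and is not explicit. We do not know whether it can be chosen independently of $\varepsilon$, or whether two oscillators per site suffice in Theorem 4.

## Methods

A matrix is *Metzler* if its off-diagonal entries are nonnegative, and *Hurwitz* if all its eigenvalues have negative real part. A property is *generic* on a real vector space if it holds outside the zero set of a nonzero polynomial. Stability persists under small perturbations that keep the row sums zero.

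### Proof of Theorem 1

**Lemma 1.** *Let $J$ have zero row sums. If $\sigma_i\sigma_jJ_{ij}\ge0$ for all $i\ne j$ and some nonconstant sign vector $\sigma$, then $J$ is not stable.*

*Proof.* The matrix $\operatorname{diag}(\sigma)J\operatorname{diag}(\sigma)$ is Metzler. By the Perron–Frobenius theorem, its rightmost eigenvalue has a nonnegative eigenvector. If $J$ were stable, this would be the simple eigenvalue zero, whose eigenvector $\sigma$ has both signs. ∎

This proves the first claim. For the second, forces are nonnegative on $\mathcal F$ and nonpositive on $\mathcal L$. Locking therefore requires

$$\max_{\mathcal F}\omega_i\le\Omega\le\min_{\mathcal L}\omega_i.$$

If $\omega$ is constant on $\mathcal F\cup\mathcal L$, these forces vanish. The oscillators in $\mathcal F\cup\mathcal L$ then listen only to oscillators of equal or opposite phase, which belong to $\mathcal F\cup\mathcal L$. Hence $J$ is block triangular, and the block of $\mathcal F\cup\mathcal L$ has zero row sums. By Lemma 1 that block is not stable, so neither is $J$.

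Conversely, choose $\Omega$ in the above interval. By symmetry, assume that $\omega_i<\Omega$ for some $i\in\mathcal F$. Consecutive distinct phases differ by less than $\pi/2$, since any larger or equal gap would polarize the pattern. Connect the oscillators as follows:

- all oscillators of equal phase listen to one another;
- each oscillator outside $\mathcal F\cup\mathcal L$ listens to both adjacent phases;
- each oscillator in $\mathcal F\cup\mathcal L$ with $\omega_i\ne\Omega$ listens to its adjacent phase.

Positive weights on these links can produce the forces $\Omega-\omega_i$. All links have positive correlation, and every oscillator has a listening path to each member of $\mathcal L$. Thus $-J$ is an ordinary Laplacian with a globally reachable node, and $J$ is stable. ∎

### Neutral networks

If $\theta$ is spread, the vectors $e^{\mathrm i\theta_j}$ generate the plane as a cone. Hence, for any angle $\psi$ and any $h\in\mathbb C$,

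$$h=\sum_jA_je^{\mathrm i(\theta_j-\psi)}\quad\text{for some }A_j>0.\tag{3}$$

For strict positivity, first represent $h-\sum_je^{\mathrm i(\theta_j-\psi)}$ with nonnegative coefficients.

**Lemma 2.** *Suppose that a spread pattern has a stable neutral network. Then so do all sufficiently close patterns and all patterns containing it. Moreover, it is stabilizable for every $\omega$.*

*Proof.* Every oscillator has available inputs with both signs of the sine. Its force can therefore be changed by any amount $\delta$ by adding a weight of size $O(|\delta|)$. This restores neutrality after a small change of the phases, with a small change of $J$.

To treat a given $\omega$, multiply all weights by $t$ and add fixed weights that produce the forces $-\omega_i$. The Jacobian becomes $tJ+J'$, which is stable for large $t$. This step uses only condition (i.a).

Finally, attach each additional oscillator using (3) with $h=1$. It feels no force and contributes the eigenvalue $-1$. ∎

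**Lemma 3.** *Let $\theta_0,\dots,\theta_N$ be distinct phases that are spread and not polarized. They occupy at least three classes modulo $\pi$. Moreover, some neutral network with weights of arbitrary sign has a Jacobian which, after deleting row and column $0$, is invertible with distinct eigenvalues.*

*Proof.* With at most two classes, the phases lie after a rotation in $\{0,\phi\}\cup\{\pi,\pi+\phi\}$, where $|\phi|\le\pi/2$. A spread pattern of this form is polarized. We can therefore choose $b,c$ such that $\theta_0,\theta_b,\theta_c$ are distinct modulo $\pi$.

If $\theta_a,\theta_j,\theta_k$ are distinct modulo $\pi$, the weights

$$A_{aj}=1/\sin(\theta_j-\theta_a),\qquad A_{ak}=-1/\sin(\theta_k-\theta_a)$$

give zero force and $J_{aa}=\cot(\theta_k-\theta_a)-\cot(\theta_j-\theta_a)\ne0$. Use them with $(a,j,k)=(b,0,c)$ and $(c,0,b)$. For each remaining $a\neq0$, use two suitable indices $j,k\in\{0,b,c\}$.

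The resulting matrix is block triangular. Put $p=\cot(\theta_0-\theta_b)$, $q=\cot(\theta_b-\theta_c)$ and $r=\cot(\theta_c-\theta_0)$. The only nonscalar block satisfies

$$\det\begin{bmatrix}-p-q&q\\-q&q+r\end{bmatrix}=-(pq+qr+rp)=-1,$$

because the three angles sum to zero. Its eigenvalues are distinct and nonzero. Rescaling the other rows makes all eigenvalues distinct. ∎

### Stabilization by a positive controller

The delay line used below is a standard device in positive realization theory [9]. The idea of gaining spectral freedom by enlarging a nonnegative matrix goes back at least to Boyle and Handelman [10]. We need every mode of the closed loop to be stable, and we give a direct proof.

**Lemma 4.** *Let $(M,B,C)$ be a real, controllable and observable system with one input and one output, and let $g(s)=C(sI-M)^{-1}B$. Suppose that $g(p)<0$ for some $p>0$ exceeding the real part of every eigenvalue of $M$. Then there are a Metzler matrix $K$ and vectors $\beta,\gamma\ge0$ such that*

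$$\begin{bmatrix}M&B\gamma^{\mathsf T}\\ \beta C&K\end{bmatrix}\tag{4}$$

*is Hurwitz.*

*Proof.* **A scalar reference controller.** Take first $K=p$, $\beta=1$ and $\gamma=c>0$. The characteristic polynomial of (4) is $\det(sI-M)(s-p-cg(s))$. For small $c$, one root equals $p+cg(p)+O(c^2)$, and the others are close to the eigenvalues of $M$. Fix $c$ and $q\in(0,p)$ such that all roots have real part below $q$. Then fix $\lambda>0$ so large that they satisfy $|s+\lambda|<T:=q+\lambda$.

Set $\hat M=(M+\lambda I)/T$, $\hat B=B/T$, $\hat C=C/T$ and $\mu=(p+\lambda)/T>1$. The polynomials

$$d(z)=\det(I-z\hat M),\qquad \nu(z)=d(z)\,z\hat C(I-z\hat M)^{-1}\hat B$$

are coprime, by controllability and observability. For any $F,\beta,\gamma$, the Schur complement formula gives

$$\det(I-z\hat J)=dX-\nu Y,\qquad \hat J=\begin{bmatrix}\hat M&\hat B\gamma^{\mathsf T}\\ \beta\hat C&F\end{bmatrix},\tag{5}$$

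where $X=\det(I-zF)$ and $Y=X\,z\gamma^{\mathsf T}(I-zF)^{-1}\beta$. For the reference controller, (5) equals

$$E(z)=d(z)(1-\mu z)-cz\,\nu(z).$$

This polynomial has no zero in $|z|\le1$, and $E(0)=1$.

**Moving the zeros.** Let $\|\cdot\|$ denote the sum of the absolute values of the Taylor coefficients. This norm is submultiplicative. The branch of $\log E$ vanishing at zero is analytic on a disk of radius greater than one. Its Taylor truncations $P$ therefore satisfy $\|e^P-E\|\to0$.

Each $e^P$ is entire and has no zeros. Truncating it in turn gives real polynomials $\Theta$, arbitrarily close to $E$ in norm, with $\Theta(0)=1$ and no zero in $|z|\le T/\lambda$.

Fix real polynomials $X_0,Y_0$ with $dX_0-\nu Y_0=1$, and define

$$X=1-\mu z+X_0(\Theta-E),\qquad Y=cz+Y_0(\Theta-E).$$

Then $dX-\nu Y=\Theta$, $X(0)=1$ and $Y(0)=0$.

**A nonnegative realization.** Expand

$$1-\frac{X}{1-z}=\sum_{j\ge1}a_jz^j,\qquad \frac{Y}{1-z}=\sum_{j\ge1}\gamma_jz^j .$$

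Division by $1-z$ forms partial sums of coefficients, so

$$|a_j-(\mu-1)|\le\|X_0\|\,\|\Theta-E\|,\qquad|\gamma_j-c|\le\|Y_0\|\,\|\Theta-E\|.$$

Choose $\Theta$ so that all $a_j$ and $\gamma_j$ are positive. Both sequences are constant for $j\ge m:=\max(2,\deg X,\deg Y)$.

Let $F_0\in\mathbb R^{m\times m}$ have ones on the subdiagonal and in position $(m,m)$, and zeros elsewhere. Then

$$\det(I-zF_0)=1-z,\qquad z(I-zF_0)^{-1}e_1=\Big(z,\dots,z^{m-1},\frac{z^m}{1-z}\Big)^{\mathsf T}.$$

Take $F=F_0+e_1(a_1,\dots,a_m)$, $\beta=e_1$ and $\gamma=(\gamma_1,\dots,\gamma_m)^{\mathsf T}$. The rank-one update formulas give

$$\det(I-zF)=(1-z)\Big(1-\sum_{j\geq1} a_jz^j\Big)=X,\qquad z\gamma^{\mathsf T}(I-zF)^{-1}\beta=\frac YX.$$

By (5), $\det(I-z\hat J)=\Theta$, so all eigenvalues of $\hat J$ have modulus below $\lambda/T$. Hence $T\hat J-\lambda I$ is Hurwitz. This matrix has the form (4) with $K=TF-\lambda I$, which is Metzler. ∎

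### Proof of Theorem 2

By Lemma 2, it suffices to treat distinct phases $\theta_0=\psi=0,\theta_1,\dots,\theta_N$ and to find a stable neutral network after adding oscillators at phase zero.

Consider the vector space of neutral networks on $\{0,\dots,N\}$ with weights of arbitrary sign. For each such network, let $M$ be its Jacobian without row and column $0$, and let $C=(A_{0a}\rho_{0a})_{a=1}^N$. Put $\sigma_a=\operatorname{sign}\cos\theta_a$ and $Z=\{a:\sigma_a=0\}$, so that $|Z|\le2$. Let $B$ range over the vectors in $\mathbb R^N$ that vanish on $Z$.

There are indices $a_+,a_-\notin Z$ with $\tan\theta_{a_+}>0>\tan\theta_{a_-}$. Otherwise the phases would lie in two opposite closed quadrants, and the spread pattern would be polarized.

**Step 1: a generic triple $(M,B,C)$ is controllable and observable.** By Lemma 3, a generic $M$ is invertible with distinct eigenvalues. The three objects can be chosen independently. By the eigenvector test, it suffices to show that, for generic $M$, no right eigenvector is annihilated by every $C$ and no left eigenvector annihilates every $B$.

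Suppose that $Z=\emptyset$. Then $B$ is arbitrary, and $C$ ranges over the vectors orthogonal to $\tau=(\tan\theta_a)_{a=1}^N$. We only need $M\tau$ not to be parallel to $\tau$. If they are parallel for some invertible $M$, doubling row $a_+$ destroys this, because $\tau_{a_+}$ and $\tau_{a_-}$ are nonzero. They are therefore generically not parallel.

Suppose that $Z\ne\emptyset$. A link to $Z$ cancels any force on oscillator $0$, so $C$ ranges over all vectors vanishing on $Z$. We must exclude left and right eigenvectors supported in $Z$. A link to oscillator $0$ cancels any force on $a_\pm$ or on a member of $Z$. Also, $\rho_{az}\ne0$ for $a\in\{a_+,a_-\}$ and $z\in Z$. The corresponding entries $M_{az}$ and $M_{za}$ can therefore be chosen freely. Both blocks generically have rank $|Z|$, which excludes such eigenvectors.

**Step 2: positive weights give a negative value of $g$.** There is a $b\ge1$ such that $\sigma_a\rho_{ab}$ takes both strict signs as $a$ ranges over $1,\dots,N$. To see this, distinguish two cases.

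- If $Z\ne\emptyset$, take $b\in Z$ and compare $a_+$ with $a_-$.
- If $Z=\emptyset$, then $\sigma$ is nonconstant because the pattern is spread. Since the pattern is not polarized, $\sigma_a\sigma_b\rho_{ab}<0$ for some $a,b$. Neither index is $0$, and $\sigma_a\rho_{ab}$ and $\sigma_b\rho_{bb}$ have opposite signs.

For each $a$, apply (3) at the angle $\theta_a$ with $h=-1$, discard the term $j=a$, and rescale. This gives strictly positive weights with zero force and $J_{aa}=1$. Multiply the rows other than $0$ and $b$ by a small positive number. Then $M$ is close to $e_bu$, where the row vector $u$ satisfies $u_b=1$ and $\operatorname{sign}u_a=\operatorname{sign}\rho_{ab}$.

Perturb the weights slightly, keeping them positive and neutral, so that Step 1 applies for generic $B$. Rescale row $0$ to restore $h_0=-1$. The matrix $M$ now has a simple real eigenvalue $p_*$ near $1$, and its other eigenvalues are near $0$. Let $u'$ be a left eigenvector for $p_*$ close to $u$, and let $v$ be the right eigenvector with $u'v=1$.

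Observability gives $Cv\ne0$. Since $\sigma_au'_a$ takes both signs, we can choose a generic $B$ with $\operatorname{sign}B_a=\sigma_a$ and $(Cv)(u'B)<0$. This product is the residue of $g$ at $p_*$. Hence $g(p)<0$ for $p$ slightly above $p_*$.

**Step 3: the controller is realized by oscillators.** Take $K\in\mathbb R^{m\times m}$, $\beta$ and $\gamma$ from Lemma 4. After a small perturbation, all $\beta_j$ are positive. Add $m$ oscillators at phase zero and, for a large $t$, connect the network as follows.

- Oscillator $0$ listens to nobody.
- New oscillator $j$ listens to each $a\in\{1,\dots,N\}$ with weight $t\beta_jA_{0a}$, and to new oscillator $k\ne j$ with weight $K_{jk}$. It listens to oscillator $0$ with weight $t\beta_j-\sum_kK_{jk}$.
- Each oscillator $a\in\{1,\dots,N\}$ keeps its weights, with one change if $a\notin Z$. For each $j$, it moves the weight $B_a\gamma_j/(t\rho_{a0})$ from oscillator $0$ to new oscillator $j$.

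All weights are nonnegative for large $t$, and all forces vanish. Since $\sum_aA_{0a}\rho_{0a}=-1$, the diagonal Jacobian entry of new oscillator $j$ is $K_{jj}$. Row $0$ of the Jacobian is zero, and the remaining principal submatrix is

$$\begin{bmatrix}M&B\gamma^{\mathsf T}/t\\ t\beta C&K\end{bmatrix}.$$

This matrix is similar to (4), so the network is stable. ∎

### Proof of Theorem 3

Suppose that the claim fails. By Lemma 2, there are patterns $\theta^{(k)}$ of sizes $n_k\to\infty$ that have margin $\varepsilon$ and no stable neutral network. Each has a group of at least $\sqrt{n_k}$ oscillators in an arc of length $2\pi/\lfloor\sqrt{n_k}\rfloor$.

Fix a finite partition of the circle into arcs shorter than $\varepsilon/2$. For each $k$, choose a representative oscillator in every occupied arc, taking one of the representatives from the large group. Along a subsequence, the set of occupied arcs is constant and the phases of the representatives converge. Let $\Phi$ be the set of their limits. The phases of the large group converge uniformly to a point $\psi\in\Phi$.

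For large $k$, moving each oscillator to the limit of its representative changes its phase by less than $\varepsilon$. Hence $\Phi$ is spread and not polarized. By Theorem 2, the pattern $\Phi$ with finitely many additional oscillators at $\psi$ has a stable neutral network.

As $k\to\infty$, the patterns $\theta^{(k)}$ contain subpatterns converging to this one. Lemma 2 gives a stable neutral network for such a subpattern, and then for $\theta^{(k)}$. This is a contradiction. ∎

### Proof of Theorem 4 and Corollary 5

If $\mathcal G_\rho$ has no directed cycle of negative sign, then all closed walks are positive. By strong connectivity, all walks from a fixed site to $a$ have the same sign $\sigma_a$, and $\sigma_a\sigma_b\rho_{ab}>0$ on every link. If some link is negative, then $\sigma$ is nonconstant and Lemma 1 applies. This proves necessity.

We prove the two sufficiency claims together. For tunable frequencies, call any nonnegative weights from a site to its permitted neighbors an *admissible row*. For prescribed frequencies, also require zero force. Strictly positive admissible rows exist, by (i.a) in the second case.

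It suffices to build a stable network from admissible rows and links within sites. In the first case, we then choose $\omega$ to cancel the forces. In the second, we use the scaling argument of Lemma 2. Any unused oscillator listens to a used oscillator at its site. If there is no negative link, strictly positive rows and one oscillator per site suffice. Assume from now on that there is a negative cycle.

**Step 1: a Jacobian with distinct eigenvalues.** The linear span of the admissible $N\times N$ Jacobians contains a matrix of rank $N-1$. For prescribed frequencies this is (i.b). For tunable frequencies, use the weights $\operatorname{sign}\rho_{ab}$. In particular, the admissible Jacobian rows span $\mathbf 1^\perp$.

The adjugate of this matrix is nonzero and has constant columns, so some principal minor of order $N-1$ is nonzero. Set the remaining row to zero. The induced map on $\mathbb R^N/\mathbb R\mathbf 1$ is then represented by that invertible submatrix.

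Every invertible complex matrix acquires distinct eigenvalues after multiplication by a suitable invertible diagonal matrix [11]. The discriminant of the induced map is therefore a nonzero polynomial on the linear span. The admissible Jacobians have nonempty interior in this span. We can thus fix an admissible Jacobian $M$ whose induced map $\bar M$ has distinct eigenvalues. Fix also $c\in\mathbf 1^\perp$ such that $(\bar M,c^{\mathsf T})$ is observable.

**Step 2: a fast network with one extra zero mode.** We use the signed Laplacian of Altafini [12] and its lift to a double cover [13]. Fix strictly positive admissible rows $A_{ab}$, and put

$$W_{ab}=A_{ab}\rho_{ab},\qquad D_a=\sum_b|W_{ab}|,\qquad\alpha_a=\sum_b(|W_{ab}|-W_{ab}).$$

Denote three oscillators at site $a$, and their phase perturbations, by $v_a,y_a^+,y_a^-$. The oscillator $v_a$ listens to nobody. The oscillator $y_a^\pm$ listens to $v_a$ with weight $\alpha_a$. It also listens, with weight $A_{ab}$, to $y_b^\pm$ if $\rho_{ab}\ge0$ and to $y_b^\mp$ otherwise.

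In the coordinates $p=(y^++y^-)/2$ and $q=(y^+-y^-)/2$, the Jacobian $J_0$ acts as

$$\dot v=0,\qquad\dot p=(W-D)p+\alpha v,\qquad\dot q=(|W|-D)q.$$

Here $D$ and $\alpha$ are diagonal, and $|W|$ is taken entrywise.

The matrix $D-|W|$ is the Laplacian of a strongly connected digraph. Let $\ell>0$ be its left null vector, with $\ell^{\mathsf T}\mathbf 1=1$.

The matrix $W-D$ is Hurwitz. By Gerschgorin's theorem, we only need to exclude a real null vector $p\ne0$. Starting from an entry of largest modulus, the equation $Dp=Wp$ forces $p_b=\operatorname{sign}(\rho_{ab})p_a$ on every link of $\mathcal G_\rho$. This is impossible around a negative cycle.

Consequently, $J_0$ has a semisimple zero eigenvalue of multiplicity $N+1$, and its other eigenvalues have negative real part. Its kernel is given by

$$p=Pv,\qquad q=\xi\mathbf 1,\qquad\text{where }P=(D-W)^{-1}\alpha,\quad P\mathbf 1=\mathbf 1.$$

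The conserved coordinates are $v$ and $\xi=\ell^{\mathsf T}q$.

**Step 3: weak links.** Consider a perturbation $J_0+\epsilon J_1$. By first-order perturbation theory [14], its $N+1$ small eigenvalues are $\epsilon(\lambda+o(1))$, where $\lambda$ runs over the eigenvalues of the reduced matrix. That matrix is obtained by applying $J_1$ to the kernel of $J_0$ and reading off $\dot v$ and $\dot\xi$. Given $k\in\mathbb R^N$, $\delta\in\mathbb R$ and $t>0$, we build $J_1$ in three parts.

First, connect the oscillators $v_a$ by the weights of $M$. Let $v_a$ also listen to $y_a^{\operatorname{sign}k_a}$ with weight $|k_a|/t$. This gives

$$\dot v=Mv+k\xi/t+\operatorname{diag}(|k_a|)(P-I)v/t.$$

Second, take an admissible row at site $a$, with Jacobian row $r$, and put $\kappa=-r_a$. Let $y_a^\pm$ listen to the oscillators $v_b$ with these weights, and to $v_a$ with weight $|\kappa|-\kappa$. Let $y_a^\mp$ listen to $v_a$ with weight $|\kappa|$. The contribution to $\dot\xi$ is

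$$\ell_a\big(\pm rv/2-|\kappa|\xi\big).$$

Both signs are available and the rows $r$ span $\mathbf 1^\perp$. A sum of such contributions therefore gives $t\,c^{\mathsf T}v$ plus a multiple of $\xi$.

Third, choose a site with $\alpha_a>0$, which exists because some link is negative. Change the weights with which $y_a^+$ and $y_a^-$ listen to $v_a$ by the same real number $\kappa'$. This adds $-\ell_a\kappa'\xi$ to $\dot\xi$, so the total coefficient of $\xi$ can be set to $-\delta$. These two weights remain positive in $J_0+\epsilon J_1$ for small $\epsilon$.

**Step 4: eigenvalue assignment.** With $\xi=t\eta$, the reduced system is

$$\dot v=Mv+k\eta+O(1/t)\,v,\qquad\dot\eta=c^{\mathsf T}v-\delta\eta.$$

Modulo its null vector $(\mathbf 1,0)$, the characteristic polynomial converges, as $t\to\infty$, to

$$(s+\delta)\det(sI-\bar M)-c^{\mathsf T}\operatorname{adj}(sI-\bar M)\,\bar k,$$

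where $\bar k$ is the class of $k$. By observability, the second term depends injectively on $\bar k$. It therefore ranges over all real polynomials of degree at most $N-2$. Choose $k$ and $\delta$ so that the displayed polynomial is $(s+1)^N$.

Now take $t$ large, and then $\epsilon$ small. All eigenvalues of $J_0+\epsilon J_1$ but one have negative real part. The last one is zero because the row sums vanish. This proves Theorem 4. ∎

For Corollary 5, take as sites the distinct phases shared by at least three oscillators, and let $\mathcal G$ be complete. Condition (i.a) holds because these phases are spread, and (i.b) follows from Lemma 3.

If $\mathcal G_\rho$ were disconnected, the phases would occupy only two classes modulo $\pi$, contrary to Lemma 3. If it had no negative cycle, there would be signs with $\sigma_a\sigma_b\rho_{ab}\ge0$ for all $a,b$. Constant signs would confine the phases to a half circle, and nonconstant signs would polarize them. The construction above thus gives a stable neutral network, and Lemma 2 attaches the remaining oscillators. ∎

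## References

1. T. Menara, G. Baggio, D. S. Bassett and F. Pasqualetti. Functional control of oscillator networks. arXiv:2102.08566.
2. J. C. Bronski and L. DeVille. Spectral theory for networks with attractive and repulsive interactions. arXiv:1303.0718.
3. D. Zelazo and M. Bürger. On the robustness of uncertain consensus networks. arXiv:1408.4471.
4. S. Ahmadizadeh, I. Shames, S. Martin and D. Nešić. On eigenvalues of Laplacian matrix for a class of directed signed graphs. arXiv:1705.04406.
5. J. A. Rogge and D. Aeyels. Stability of phase locking in a ring of unidirectionally coupled oscillators. *J. Phys. A* 37 (2004).
6. R. Delabays, P. Jacquod and F. Dörfler. The Kuramoto model on oriented and signed graphs. arXiv:1807.11410.
7. N. Pouradier Duteil, D. Poyato and D. N. Reynolds. Graph-induced rotational twisted states in systems of identical oscillators. arXiv:2607.11833.
8. W. Sun, Y.-Q. Wang and J.-G. Dong. Existence and stability of dancing equilibria in asymmetric Kuramoto networks. arXiv:2608.29630.
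9. B. D. O. Anderson, M. Deistler, L. Farina and L. Benvenuti. Nonnegative realization of a linear system with nonnegative impulse response. *IEEE Trans. Circuits Syst. I* 43 (1996).
10. M. Boyle and D. Handelman. The spectra of nonnegative matrices via symbolic dynamics. *Ann. of Math.* 133 (1991).
11. M.-D. Choi, Z. Huang, C.-K. Li and N.-S. Sze. Every invertible matrix is diagonally equivalent to a matrix with distinct eigenvalues. *Linear Algebra Appl.* 436 (2012).
12. C. Altafini. Consensus problems on networks with antagonistic interactions. *IEEE Trans. Automat. Control* 58 (2013).
13. J. M. Hendrickx. A lifting approach to models of opinion dynamics with antagonisms. *Proc. IEEE Conf. Decision and Control* (2014).
14. T. Kato. *Perturbation Theory for Linear Operators*, Chapter II. Springer (1966).
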